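# How Many Memories Does a Minimum-Norm Denoiser Have?

Claude

*Autonomous unpublished manuscript*

## Abstract

The attracting fixed points of a neural network denoiser are the images that it stores or invents. For denoisers of minimal weight norm, they are understood only for one hidden layer and special training sets: $N$ points on a line give $N$ attractors, while $N$ nearly orthogonal points can give $2^{N-1}$. We bound their number for deep networks and arbitrary data. First, we prove that a ReLU network with weight-decay penalty $C$ has at most $e^{O(C)}$ well-conditioned fixed points, whatever its width, depth and input dimension. At depth $L$ in dimension $d$, the logarithm of the largest possible count is $\Theta(dL\ln(1+\frac{C}{dL}))$ for $C\ge 2L$. The proof rests on a Bézout-type inequality for ReLU networks. Next, we show that on every training set with well-separated noise, a minimum-norm denoiser of depth $L\ge6$ has at most $\exp(O(LN^{12/L}))$ such points, and only polynomially many from depth $O(\log N)$ on. Its test error is then essentially no better than that of the best code with $O(\log N)$ bits. On nearly orthogonal data, a second hidden layer already removes almost all attractors of the shallow solution.

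## 1 Introduction

A denoiser is seldom applied only once. Diffusion samplers and iterative solvers feed its output back to it, which makes its attracting fixed points central to what they produce. These points are also used to detect memorization in trained models (Radhakrishnan et al., 2020; López Amado et al., 2026). Their number measures how much a denoiser holds beyond its training set.

Zeno et al. (2023) modeled a trained denoiser as the interpolating network of least weight norm. They solved this problem for one hidden layer and several data geometries. On the line, the solution contracts toward the training points, and at low noise it generalizes better than the empirical minimum mean square error (eMMSE) denoiser. On orthogonal data, Zeno et al. (2025) found that every sum of training points is an attractor, and interpreted these exponentially many "virtual" points as a form of generalization. Both works leave deep networks open. Experiments suggest that deeper autoencoders contract more strongly toward their training samples (Radhakrishnan et al., 2018). Does the abundance of virtual points survive depth?

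No closed form is available for deep minimizers, and the usual capacity bounds do not apply. Counting linear regions requires a bound on the width. Norm-based bounds require a length scale, and nothing is known in advance about where the attractors lie or how close they are. We show that the weight norm alone suffices.

**Our Contributions.** For arbitrary ReLU networks:

- We prove a Bézout-type inequality that bounds a Jacobian-weighted count of fixed points in terms of the weights, independently of the biases (Theorem 1).
- We deduce that the number of well-conditioned fixed points is at most exponential in the weight-decay penalty, for both fully connected and residual networks. In the fully connected case we determine the exponent up to an absolute constant (Theorems 2 and 3).

For minimum-norm denoisers:

- We show that logarithmic depth leaves only $N^{O(1)}$ such points, on every training set and in every dimension (Theorem 4).
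- We exhibit data on which the count falls from at least $2^{N-1}$ to $\exp(\tilde O(N^{2/3}))$ when one hidden layer is added (Proposition 1).
- We bound the test error from below by the distortion-rate function of the data at rate $O(\log N)$ (Theorem 5).

## 2 Preliminaries and problem setting

**Denoiser model.** A network of depth $L\ge2$ maps $y\in\mathbb R^d$ to $\mathbb R^d$ by

$$
z_0=y,\qquad z_l=[W_lz_{l-1}+b_l]_+\quad(1\le l<L),\qquad f_\theta(y)=W_Lz_{L-1}+Vy+c. \tag{1}
$$

The widths are arbitrary, and the biases and the skip connection $V$ are not penalized. Set

$$
C(\theta)=\frac12\sum_{l=1}^L\|W_l\|_F^2,\qquad P(\theta)=\prod_{l=1}^L\|W_l\|_F .
$$

For $L=2$ this is the model of Zeno et al. (2023). The AM–GM inequality gives

$$
C(\theta)\ge \tfrac L2\,P(\theta)^{2/L}. \tag{2}
$$

If $P(\theta)>0$, rescaling the layers gives equality without changing $f_\theta$. We write $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for the singular values of a matrix, $\|X\|$ for its operator norm, and $\|X\|_*$ for its nuclear norm.

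**Low noise regime.** Let $x_1,\dots,x_N\in\mathbb R^d$ be distinct clean points, with $N\ge2$. Let $\mathcal Y_n$ be the set of noisy versions of $x_n$ used in training.

**Assumption 1.** There is $\beta\in(0,\frac12)$ such that $(y-x_n)^\top(x_m-x_n)\le\beta\|x_m-x_n\|^2$ for all $m\ne n$ and all $y\in\mathcal Y_n$.

This covers any family of disjoint closed balls $B(x_n,\rho)$. It also covers $M$ Gaussian noise samples per point. If their standard deviation is $\nu$ and the clean points are $\delta$-separated, the assumption holds with $\beta=\frac13$, except with probability at most $N^2Me^{-\delta^2/(18\nu^2)}$.

**Min-cost denoisers.** The minimal cost at depth $L$ is

$$
C_L^*=\inf\{C(\theta):\ f_\theta(y)=x_n\text{ for all }n\text{ and all }y\in\mathcal Y_n\}. \tag{3}
$$

We call $\theta$ *low-cost* if $C(\theta)\le C_L^*+1$. Every minimizer of (3) is low-cost. So is every global minimizer of the training MSE plus $\lambda C(\theta)$, for any $\lambda>0$.

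**Definition 1.** A point $x$ is a *memory* of $f$ if $f\equiv x$ near $x$. For $\gamma\in(0,1]$, a fixed point $x$ is *$\gamma$-robust* if the residual $g(y)=y-f(y)$ satisfies

$$
\|g(y)-g(y')\|\ge\gamma\|y-y'\|\qquad\text{for all }y,y'\text{ near }x.
$$

We write $F_\gamma(f)$ for the number of $\gamma$-robust fixed points.

Memories are $1$-robust. A fixed point near which $f$ is $\alpha$-Lipschitz, with $\alpha<1$, is $(1-\alpha)$-robust. The count also includes well-conditioned unstable points, and the neighborhoods may be arbitrarily small. Our upper bounds count all robust fixed points, while our lower bounds count only memories.

## 3 The weight norm bounds the number of fixed points

### 3.1 A Bézout inequality for ReLU networks

Consider any feedforward network with $K$ units,

$$
u_j=[p_j(y,u_1,\dots,u_{j-1})]_+,\qquad f(y)=o(y,u_1,\dots,u_K)\in\mathbb R^d,
$$

where the $p_j$ and $o$ are affine. Replacing the $j$-th ReLU by multiplication by a scalar $s_j$ gives an affine map of $y$. Denote its Jacobian by $J(s)$, and set

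$$
\Delta(s)=\det(I-J(s)).
$$

This polynomial has degree at most one in each variable and does not depend on the biases. For $\omega\in\{0,1\}^K$, let

$$
\|\Delta\|_\omega=\sum_{T\subseteq[K]}|\partial_T\Delta(\omega)|
$$

be the $\ell^1$ norm of its Taylor coefficients at $\omega$. A fixed point is *regular* if no pre-activation vanishes there.

**Theorem 1.** *For every feedforward ReLU network and every $\omega\in\{0,1\}^K$,*

$$
\sum_{x\ \text{regular fixed point}}|\det(I-Df(x))|\ \le\ \|\Delta\|_\omega .
$$

All results of this section are proved in Appendix A. The inequality can be almost attained. The $k$-fold iterate of the tent map $1-2[y-\frac12]_+-2[\frac12-y]_+$ has $2^k$ fixed points of total weight $4^k$, and $\|\Delta\|_0=4^k+1$.

### 3.2 Fully connected networks

A network with $K$ units has at most $2^K$ activation patterns, hence at most $2^K$ isolated fixed points. The next theorem replaces the number of units by the weight norm.

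**Theorem 2.** *Let $f_\theta$ have the form (1), and let $t\ge P(\theta)/\gamma$. Then*

$$
F_\gamma(f_\theta)\ \le\sum_{\substack{j,k\ge0\\ j+k\le d}}\frac{t^{\,j+k}}{(j!\,k!)^{L/2}}. \tag{4}
$$

*Moreover:*

1. *$F_\gamma(f_\theta)\le\exp(Lt^{2/L})$. In particular, $F_\gamma(f_\theta)\le\exp\big(2\gamma^{-2/L}C(\theta)\big)$.*
2. *If $t\ge1$ and $L\ge2\log_2(2t)$, then $F_\gamma(f_\theta)\le9t^2$.*
3. *For $C\ge2L$, the largest number $F^{\max}$ of memories of a network of cost at most $C$ satisfies*

$$
\frac1{18}\,dL\ln\Big(1+\frac C{dL}\Big)\ \le\ \ln F^{\max}\ \le\ 3\,dL\ln\Big(1+\frac C{dL}\Big).
$$

*The same two bounds hold for $1$-robust fixed points.*

Thus no network has more than $e^{2C(\theta)}$ memories. They may lie anywhere in $\mathbb R^d$ and be spread over any number of length scales.

### 3.3 Residual networks

Let $E:\mathbb R^d\to\mathbb R^D$ pad its input with zeros, where $D\ge d$ is arbitrary. A residual network with $L$ blocks is

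$$
z_0=Ey,\qquad z_l=z_{l-1}+A_l[W_lz_{l-1}+b_l]_+,\qquad f_\theta(y)=E^\top z_L+Vy+c. \tag{5}
$$

Its cost is $C(\theta)=\frac12\sum_l(\|A_l\|_F^2+\|W_l\|_F^2)$. Signals now pass between layers at no cost, yet the same law holds.

**Theorem 3.** *Every network of the form (5) satisfies $F_\gamma(f_\theta)\le\exp(11\,C(\theta)/\gamma)$.*

## 4 Minimal norm leads to few attractors in deep denoisers

The proofs for this section are in Appendix B.

### 4.1 Arbitrary training data

Any training set can be denoised through a single scalar channel, with a product of norms that does not depend on its geometry. Put

$$
P_0=\frac{N^6}{1-2\beta}.
$$

**Lemma 1.** *Under Assumption 1, for every $L\ge6$, some network of width at most $N^2$ is feasible for (3) and has $P(\theta)\le P_0$. Consequently, every low-cost network of depth $L\ge 6$ has $P(\theta)\le eP_0$.*

A minimizer need not resemble this network. Theorem 2 lets us count its fixed points from the value of its cost alone.

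**Theorem 4.** *Suppose Assumption 1 holds, and let $t=eP_0/\gamma$. Every low-cost denoiser of depth $L\ge6$ satisfies*

$$
F_\gamma(f_\theta)\le\exp\big(Lt^{2/L}\big).
$$

*If $L\ge2\log_2(2t)$, then*

$$
F_\gamma(f_\theta)\le\frac{67\,N^{12}}{(1-2\beta)^2\gamma^2}.
$$

*If the cost is instead minimized over residual networks (5) with $L\ge5+\lceil5\log_2P_0\rceil$ blocks, then every low-cost denoiser satisfies $F_\gamma(f_\theta)\le P_0^{O(1/\gamma)}$.*

Fix $\beta$ and $\gamma$, and suppose each $\mathcal Y_n$ contains a ball around $x_n$. From depth $12\log_2N+O(1)$ on, a min-cost denoiser then has between $N$ and $O(N^{12})$ robust fixed points. Any sampler whose outputs are such points has entropy $O(\log N)$. This is the same order as for the nearest-neighbor rule, which is the low-noise limit of the eMMSE denoiser.

The theorem also bounds sample complexity. For a low-cost denoiser of depth $L\ge6$ to hold $e^h$ images as robust fixed points, it needs $N=\Omega\big((h/L)^{L/12}\big)$ training images. This holds however simple the images are and however the training set is chosen.

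### 4.2 Special case: nearly orthogonal training data

For the data on which virtual points were found, the loss of attractors begins at once.

**Proposition 1.** *Let $\mathcal Y_n=B(x_n,\rho)$ with $0<\rho\le1/(6\sqrt N)$. Let $x_1=0$, and let $x_2,\dots,x_N$ be unit vectors whose pairwise inner products lie in $[-\rho/N,0)$.*

1. *For $L=2$, the unique min-cost denoiser has all $2^{N-1}$ subset sums of the training points as memories.*
2. *For $L\ge3$ and $q=\lceil\log_2N\rceil$, every low-cost denoiser satisfies*

$$
\ln F_\gamma(f_\theta)\le13\,Lq\,(qN^2/\gamma^2)^{1/L}.
$$

For $L=3$ and fixed $\gamma$, the right side is $O(N^{2/3}\log^{4/3}N)$. Only an exponentially small fraction of the subset sums can remain.

### 4.3 Test error

The polynomial bound of Lemma 1 also limits generalization in mean square. Let $X$ be a clean test image and $Y$ any noisy observation of it, both with finite second moments. Let $v=\mathbb E\|Y-\mathbb EY\|^2>0$. The distortion-rate function of $X$, with the rate in nats, is

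$$
\mathcal D_X(r)=\inf\{\mathbb E\|X-\hat X\|^2:\ I(X;\hat X)\le r\}.
$$

**Theorem 5.** *Suppose Assumption 1 holds. Let $\varepsilon\in(0,1]$, $t=4P_0/\varepsilon$ and $r=1+2\ln t$. Let $f_\theta$ be a low-cost denoiser of the form (1) with $L\ge2\log_2t$, and assume that $V=0$ or that $f_\theta$ is constant on some ball. Then*

$$
\sqrt{\mathbb E\|f_\theta(Y)-X\|^2}\ \ge\ \sqrt{\mathcal D_X(r)}-\varepsilon\sqrt{2rv}.
$$

For fixed $\beta$, taking $\varepsilon=1/N$ gives $r=O(\log N)$.

As an example, take the training set of Proposition 1, let $X$ be a uniformly random subset sum, and let the test noise tend to zero. The shallow min-cost denoiser has zero error. The deep one has error at least $(N-1)/4-O(\log N)$, while the constant estimator $\mathbb EX$ has error $(N-1)/4$.

## 5 Related works

The closest works are Zeno et al. (2023, 2025), which obtain the attractors of shallow denoisers from closed forms. Radhakrishnan et al. (2018, 2020) studied autoencoders as associative memories, experimentally and through conditions under which training points become attractors. Kamb and Ganguli (2025) explain the novel samples of convolutional diffusion models by locality and equivariance. We know of no earlier bound on the total number of attractors of a deep minimum-norm denoiser that is polynomial in $N$.

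The numbers of linear regions (Montúfar et al., 2014) and of fixed points of threshold-linear networks (Curto et al., 2019) are classically bounded through the number of units. Zhang et al. (2018) and Charisopoulos and Maragos (2018) count regions with tropical geometry. Our proof of Theorem 1 uses a standard tool from that area: the mixed subdivision formula of Huber and Sturmfels (1995), which underlies the tropical form of the theorem of Bernstein (1975). The new step is to assign one triangle to each unit, so that intersection multiplicities become Jacobian determinants of the denoiser and the mixed volume is controlled by its weights.

Norm-based bounds on Rademacher complexity and metric entropy (Bartlett et al., 2017; Golowich et al., 2018; Nakhleh and Nowak, 2026) involve the radius of the domain and a margin or resolution. They therefore do not count fixed points. Ongie and Parhi (2026) describe the function spaces induced by deep weight decay. The low-rank bias of deep minimizers was established by Timor et al. (2023) and Jacot (2023a,b), from whom we take the idea of passing a finite data set through a long, narrow chain of layers. Low rank alone does not limit the number of attractors, as a one-dimensional staircase shows. The ordering in the proof of Lemma 1 is a version of the spanning-tree embedding of a finite metric into the line (Matoušek, 1990).

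## 6 Discussions

**Conclusions.** The weight-decay penalty bounds the logarithm of the number of robust fixed points, just as the number of units does. A deep network can denoise any $N$ images with a polynomial product of norms, so deep minimizers have only polynomially many such points. In these architectures, the exponential supply of virtual points does not survive depth. An account of combinatorial generation by deep denoisers must therefore use more than global norm minimization.

**Limitations.** We have not optimized the exponent 12. We do not show that the training points are the only attractors, or that iterating the denoiser converges. The lower bound in Theorem 2 concerns networks of a given cost, and not minimizers. Section 4 concerns networks of nearly minimal cost, which gradient descent may not find. Finally, weight sharing changes the picture. For convolutional networks, Theorem 2 bounds the logarithm of the count by the penalty on the filters times the number of pixels, up to a constant, and pixelwise thresholding does have exponentially many memories.

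## Appendix A. Proofs of Results in Section 3

### A.1 Proof of Theorem 1

For polytopes $Q_1,\dots,Q_m\subset\mathbb R^m$, the volume of $\sum_i\lambda_iQ_i$ is a polynomial in $\lambda\ge0$. Let $\mathrm{MV}(Q_1,\dots,Q_m)$ be its coefficient of $\lambda_1\cdots\lambda_m$. This mixed volume is nonnegative and translation invariant. In each argument it is monotone under inclusion and additive under Minkowski sums (Schneider, 2014, Section 5.1). For segments $[0,a_i]$ it equals $|\det(a_1,\dots,a_m)|$.

**Step 1: the subdivision formula.** Let each $\varphi_i:\mathbb R^m\to\mathbb R$, for $i\le m$, be a maximum of finitely many affine functions, and let $Q_i$ be the convex hull of their gradients. We claim that

$$
\mathrm{MV}(Q_1,\dots,Q_m)=\sum_{\xi\in\mathbb R^m}\mathrm{MV}\big(\partial\varphi_1(\xi),\dots,\partial\varphi_m(\xi)\big), \tag{6}
$$

where $\partial$ denotes the subdifferential.

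Fix $\lambda\in(0,\infty)^m$ and put $\varphi=\sum_i\lambda_i\varphi_i$. Then

$$
\partial\varphi(\xi)=\sum_i\lambda_i\partial\varphi_i(\xi)\ \subseteq\ \sum_i\lambda_iQ_i .
$$

For $w\in\sum_i\lambda_iQ_i$, the convex piecewise linear function $\varphi(\xi)-w^\top\xi$ is bounded below, so it attains its minimum. Hence the sets $\partial\varphi(\xi)$ cover $\sum_i\lambda_iQ_i$. If $w$ is interior to $\partial\varphi(\xi)$, then $\xi$ is the only minimizer. Hence distinct points $\xi$ give disjoint interiors.

The tuple $(\partial\varphi_i(\xi))_i$ takes finitely many values, and the dimension of $\partial\varphi(\xi)$ does not depend on $\lambda$. So $\partial\varphi(\xi)$ has positive volume only for a finite set of points $\xi$, which is independent of $\lambda$. Therefore

$$
\operatorname{vol}\Big(\sum_i\lambda_iQ_i\Big)=\sum_\xi\operatorname{vol}\Big(\sum_i\lambda_i\partial\varphi_i(\xi)\Big).
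$$

Comparing coefficients gives (6).

**Step 2: lifting the fixed points.** Let $m=d+K$, and regard $\xi=(y,u)\in\mathbb R^m$ as a vector of independent variables. Let $r_i$, $e_j$ and $q_j$ be the gradients of the affine functions $y_i-o_i$, $u_j$ and $p_j$. Then

$$
\Delta(s)=\det(r_1,\dots,r_d,\ e_1-s_1q_1,\dots,e_K-s_Kq_K). \tag{7}
$$

Indeed, the lower right $K\times K$ block of the matrix with these rows is unit triangular, and its Schur complement is $I-J(s)$.

Apply Step 1 to

$$
\varphi_i=\max(0,\,y_i-o_i)\quad(i\le d),\qquad \varphi_{d+j}=\max(0,\,u_j,\,p_j)\quad(j\le K).
$$

Here $Q_i=[0,r_i]$ and $Q_{d+j}=\operatorname{conv}\{0,e_j,q_j\}$.

Let $x$ be a regular fixed point with activation pattern $s$, and let $\xi=(x,u(x))$. Since $f(x)=x$, we have $\partial\varphi_i(\xi)=[0,r_i]$ for $i\le d$. For each unit there are two cases:

- If $s_j=0$, then $p_j<0=u_j$, so $\partial\varphi_{d+j}(\xi)=[0,e_j]$.
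- If $s_j=1$, then $u_j=p_j>0$, so $\partial\varphi_{d+j}(\xi)=[q_j,e_j]$.

In both cases the subdifferential is a translate of $[0,e_j-s_jq_j]$. By (7), the point $\xi$ contributes $|\Delta(s)|=|\det(I-Df(x))|$ to (6). All terms of (6) are nonnegative, so the sum in the theorem is at most $\mathrm{MV}(Q_1,\dots,Q_m)$.

**Step 3: replacing triangles by segments.** For either value of $\omega_j$,

$$
\operatorname{conv}\{0,e_j,q_j\}\subseteq[0,\,e_j-\omega_jq_j]+[0,\,q_j].
$$

By monotonicity and additivity, $\mathrm{MV}(Q_1,\dots,Q_m)$ is at most a sum of absolute determinants indexed by $T\subseteq[K]$. The determinant indexed by $T$ has rows $r_1,\dots,r_d$, together with $q_j$ for $j\in T$ and $e_j-\omega_jq_j$ for $j\notin T$. By (7) it equals $\pm\partial_T\Delta(\omega)$. ∎

### A.2 From robust to regular fixed points

**Lemma 2.** *Suppose a feedforward ReLU network has at least $F$ distinct $\gamma$-robust fixed points, where $1\le F<\infty$. Then there is $s^0\in\{0,1\}^K$ such that $G=I-J(s^0)$ satisfies $\|G^{-1}\|\le1/\gamma$, and*

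$$
F\le\|\Delta/\Delta(s^0)\|_\omega\qquad\text{for every }\omega\in\{0,1\}^K.
$$

*Proof.* We change only biases, which leaves $J$ and $\Delta$ unchanged.

Choose disjoint open balls $U_1,\dots,U_F$ around the fixed points on which the inequality of Definition 1 holds. The residual $g$ is continuous and injective on each ball. By invariance of domain, $\bigcap_ig(U_i)$ is an open neighborhood of $0$.

There is a finite union $\mathcal H$ of hyperplanes outside which every pre-activation is locally affine in $y$, and is either nonzero or locally identically zero. The set $g(\mathcal H)$ has measure zero. Choose $\zeta\in\bigcap_ig(U_i)\setminus g(\mathcal H)$, and choose $y_i\in U_i$ with $g(y_i)=\zeta$. After adding $\zeta$ to the output bias, each $y_i$ is a fixed point outside $\mathcal H$.

Let $s^{(i)}$ indicate the units whose pre-activation is positive at $y_i$. Near $y_i$ the network is affine with Jacobian $J(s^{(i)})$, and $\sigma_d(I-J(s^{(i)}))\ge\gamma$.

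Now lower the bias of unit $j$ by $\epsilon^{K+1-j}$. The changes in earlier units move its pre-activation by only $O(\epsilon^{K+2-j})$, uniformly in $y$. Fix small disjoint balls around the $y_i$. For small $\epsilon$, the pre-activations that vanished on such a ball become negative there, and the others keep their signs. On the $i$-th ball the network thus keeps the Jacobian $J(s^{(i)})$ and shifts by $O(\epsilon)$. Since $I-J(s^{(i)})$ is invertible, the ball contains a regular fixed point.

Theorem 1 now gives $\sum_i|\Delta(s^{(i)})|\le\|\Delta\|_\omega$. Take $s^0$ to be the pattern with the smallest term. ∎

### A.3 Proof of Theorem 2

Let $\Lambda^kX$ be the matrix of $k\times k$ minors of $X$, with $\Lambda^0X=1$. The map $\Lambda^k$ is multiplicative, and the singular values of $\Lambda^kX$ are the products of $k$ singular values of $X$ with distinct indices. Hence

$$
\|\Lambda^kX\|_F^2\le\|X\|_F^{2k}/k!.
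$$

We also use the following inequality, valid for $L\ge2$ and square products:

$$
|\operatorname{tr}(X_L\cdots X_1)|\le\|X_L\cdots X_1\|_*\le\prod_l\|X_l\|_F. \tag{8}
$$

**Proof of (4).** Take any finite nonempty family of $F$ robust fixed points, and let $s^0$ and $G$ be given by Lemma 2. Put $\hat W_L=G^{-1}W_L$ and $\hat W_l=W_l$ for $l<L$. Then $\prod_l\|\hat W_l\|_F\le t$, so

$$
\pi_k:=\prod_l\|\Lambda^k\hat W_l\|_F\le\frac{t^k}{(k!)^{L/2}}.
$$

Let $D_l$ be the diagonal matrix of the variables $s_j$ in layer $l$. Set

$$
A(s)=\hat W_LD_{L-1}\hat W_{L-1}\cdots D_1\hat W_1,\qquad B=I+A(s^0).
$$

The skip connection cancels in $I-J(s)=G+J(s^0)-J(s)$. Therefore

$$
\frac{\Delta(s)}{\Delta(s^0)}=\det(B-A(s))=\sum_{k=0}^d(-1)^k\operatorname{tr}\big(B_k\,\Lambda^kA(s)\big), \tag{9}
$$

where $B_k=\det(B)\,\Lambda^k(B^{-1})$ and $\|B_k\|=\sigma_1(B)\cdots\sigma_{d-k}(B)$. The entries of $B_k$ are signed minors of $B$ of order $d-k$, so these identities extend to singular $B$ by continuity.

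At $s^0$, each $\Lambda^jD_l$ is a coordinate projection. By (8),

$$
\|B_k\|\le\prod_{i\le d-k}\big(1+\sigma_i(A(s^0))\big)\le\sum_{j=0}^{d-k}\|\Lambda^jA(s^0)\|_*\le\sum_{j=0}^{d-k}\pi_j .
$$

As a function of $s$, each $\Lambda^kD_l$ is diagonal, and its diagonal entries are monomials with coefficient one. Write $|X|$ for the entrywise absolute value, which has the same Frobenius norm as $X$. The coefficients of the $k$-th term of (9) then have $\ell^1$ norm at most

$$
\operatorname{tr}\Big(|B_k\Lambda^k\hat W_L|\ |\Lambda^k\hat W_{L-1}|\cdots|\Lambda^k\hat W_1|\Big)\le\|B_k\|\,\pi_k,
$$

again by (8). Lemma 2 with $\omega=0$ gives $F\le\sum_{j+k\le d}\pi_j\pi_k$, which proves (4).

**Parts 1 and 2.** The right side of (4) is at most $S^2$, where $S=\sum_{k\ge0}t^k/(k!)^{L/2}$. Put $\tau=t^{2/L}$. Since $L/2\ge1$,

$$
S=\sum_k(\tau^k/k!)^{L/2}\le e^{\tau L/2}.
$$

Together with (2), this proves part 1. If $2^{L/2}\ge2t$, each term of $S$ with $k\ge2$ is at most half the preceding term. So $S\le1+2t\le3t$, which proves part 2.

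**Part 3, upper bound.** Let $\gamma=1$, $t=P(\theta)$ and $x=C/(dL)$. By (2), $\tau\le2xd$. If $x\le\frac14$, use part 1 and $2x\le3\ln(1+x)$. If $x\ge\frac14$, then (4) and the binomial theorem give

$$
F_1(f_\theta)\le\Big(\sum_{m=0}^d\frac{(2\tau)^m}{m!}\Big)^{L/2}\le\Big((4x)^d\sum_{m=0}^d\frac{d^m}{m!}\Big)^{L/2}\le(4ex)^{dL/2}.
$$

In this range $\frac12\ln(4ex)\le3\ln(1+x)$.

**Part 3, lower bound.** For an integer $n\ge2$ and $\rho=1/(2n)$, the staircase

$$
\phi(y)=\frac1{1-2\rho}\sum_{i=0}^{n-2}\big([y-i-\rho]_+-[y-i-1+\rho]_+\big)
$$

has the memories $0,\dots,n-1$, and its product of norms is $2n$. It is nonnegative, so it passes unchanged through $L-2$ further scalar layers of weight one. Apply it to the first $k\le d$ coordinates, and output zero in the others. The resulting network has $n^k$ memories and $P=2nk^{L/2}$. After rescaling, its cost is $\frac L2k(2n)^{2/L}$.

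Choose

$$
k=\min\big(d,\lfloor C/(2L)\rfloor\big),\qquad a=\frac{2C}{kL}\ge4,\qquad n=\lfloor a^{L/2}/2\rfloor .
$$

The cost is then at most $C$. Since $\lfloor b/2\rfloor\ge b^{1/3}$ for $b\ge4$, we have $\ln n^k\ge\frac{kL}6\ln a$.

If $k=d$, then $a=2x\ge1+x$, and the claim follows. Otherwise $k\ge C/(4L)$, and

$$
\ln n^k\ge\frac{C\ln4}{24}\ge\frac C{18}\ge\frac{dL}{18}\ln(1+x).\qquad∎
$$

### A.4 Proof of Theorem 3

Let unit $j$ have incoming weights $w_j$ and outgoing weights $a_j$, and put $\kappa_j=\|a_j\|\|w_j\|$. Then $\sum_j\kappa_j\le C:=C(\theta)$. We have

$$
J(s)=V+E^\top R(s)E,\qquad R(s)=(I+A_LD_LW_L)\cdots(I+A_1D_1W_1).
$$

Define $\mu(X)=\prod_i\max(1,\sigma_i(X))=\max_{k\ge0}\|\Lambda^kX\|$. This function is submultiplicative, and $\mu(I+X)\le\exp\|X\|_*$. For all complex $s$, it follows that

$$
\mu(R(s))\le\exp\sum_j\kappa_j|s_j|.
$$

Take $F$, $s^0$ and $G$ as in Lemma 2, and fix $T\subseteq[K]$ with $|T|=k$. If $\kappa_j=0$ for some $j\in T$, then $\partial_T\Delta=0$. Otherwise, let $s$ agree with $s^0$ outside $T$ and satisfy $|s_j-s_j^0|=1/\kappa_j$ on $T$.

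Changing one variable changes $R$ by a matrix of rank at most one. Hence $X=R(s^0)-R(s)$ has rank at most $k$. Also $\sigma_i(X)\le2\sigma_i\big(R(s^0)\oplus R(s)\big)$, because $X$ is obtained from this direct sum by multiplying on each side by a matrix of norm $\sqrt2$. Therefore

$$
\Big|\frac{\Delta(s)}{\Delta(s^0)}\Big|=|\det(I+G^{-1}E^\top XE)|\le\prod_{i\le k}\Big(1+\frac{\sigma_i(X)}\gamma\Big)\le\Big(\frac3\gamma\Big)^k\mu(R(s^0))\,\mu(R(s))\le\Big(\frac3\gamma\Big)^ke^{2C+k}.
$$

Cauchy's estimate on this torus gives

$$
\Big|\frac{\partial_T\Delta(s^0)}{\Delta(s^0)}\Big|\le e^{2C}\prod_{j\in T}\frac{3e\kappa_j}\gamma .
$$

Summing over $T$ and applying Lemma 2 with $\omega=s^0$, we obtain

$$
F\le e^{2C}\prod_j\Big(1+\frac{3e\kappa_j}\gamma\Big)\le e^{(2+3e)C/\gamma}\le e^{11C/\gamma}.\qquad∎
$$

## Appendix B. Proofs of Results in Section 4

### B.1 Proof of Lemma 1

**Ordering the data.** Relabel the points by Prim's rule. Given $x_1,\dots,x_k$, let $\delta_k$ be the distance from this set to the remaining points. Let $x_{k+1}$ be a remaining point that attains it, and call a nearest earlier point its parent. Then

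$$
\delta_k\le\|x_n-x_m\|\quad(n\le k<m),\qquad\qquad\|x_{k+1}-x_k\|\le N\delta_k. \tag{10}
$$

The first inequality holds by definition. For the second, let $j$ be the smallest index such that $\delta_i\le\delta_k$ for all $j\le i\le k$. For each such $i$, the parent of $x_{i+1}$ has index at least $j$. Otherwise the first inequality would give $\delta_{j-1}\le\delta_i\le\delta_k$, contradicting the choice of $j$. So $x_j,\dots,x_{k+1}$ are joined by a tree with fewer than $N$ edges, each of length at most $\delta_k$.

**The network.** For $n\ne m$ and $1\le k<N$, put

$$
u_{nm}=\frac{x_m-x_n}{\|x_m-x_n\|},\qquad v_k=\frac{x_{k+1}-x_k}{\delta_k},\qquad v_0=0.
$$

For $1\le k\le N$, put $\tau_k=\sum_{i<k}\delta_i$. Define five hidden layers and the output by

$$
\begin{aligned}
z^1_{nm}&=\big[u_{nm}^\top(y-x_n)-\beta\|x_m-x_n\|\big]_+ &&(n\ne m),\\
z^2_{kn}&=\Big[\delta_k-\tfrac1{1-2\beta}\textstyle\sum_{m\ne n}z^1_{nm}\Big]_+&&(n\le k<N),\\
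z^3_k&=\Big[\delta_k-\textstyle\sum_{n\le k}z^2_{kn}\Big]_+&&(k<N),\\
z^4&=\Big[\textstyle\sum_kz^3_k\Big]_+,\\
z^5_k&=[z^4-\tau_k]_+&&(k<N),\\
f(y)&=x_1+\textstyle\sum_k(v_k-v_{k-1})\,z^5_k .
\end{aligned}
$$

Let $y\in\mathcal Y_m$. For every $n\ne m$, Assumption 1 gives $z^1_{mn}=0$ and $z^1_{nm}\ge(1-2\beta)\|x_m-x_n\|$. There are two cases:

- If $k<m$, then (10) gives $z^2_{kn}=0$ for all $n\le k$, so $z^3_k=\delta_k$.
- If $k\ge m$, then $z^2_{km}=\delta_k$, so $z^3_k=0$.

Hence $z^4=\tau_m$. As a function of $z^4$, the output starts at $x_1$ and has slope $v_k$ on $[\tau_k,\tau_{k+1}]$. So $f(y)=x_m$.

**The cost.** By (10), $\|v_k\|\le N$. The six squared Frobenius norms are therefore at most

$$
N^2,\qquad\frac{N^3}{2(1-2\beta)^2},\qquad\frac{N^2}2,\qquad N,\qquad N,\qquad4N^3,
$$

and the product of these bounds is $P_0^2$. For $L>6$, insert $L-6$ scalar layers of weight one after $z^4$.

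Rescaling gives $C_L^*\le\frac L2P_0^{2/L}$. By (2) and $P_0\ge1$, every low-cost network satisfies

$$
P(\theta)\le\big(P_0^{2/L}+2/L\big)^{L/2}\le P_0(1+2/L)^{L/2}\le eP_0.\qquad∎
$$

### B.2 Proof of Theorem 4

For networks of the form (1), combine Lemma 1 with parts 1 and 2 of Theorem 2, and use $9e^2<67$.

For residual networks, we simulate the network of Appendix B.1 in additional channels. After each unit is rescaled, a block costs $\sum_j\|a_j\|\|w_j\|$. Put $\eta=1/P_0$ and $m=\lceil5\log_2P_0\rceil$.

1. For $l=1,\dots,4$, block $l$ reads $\eta^{l-1}z^{l-1}$, where $z^0=y$, and writes $\eta^lz^l$ into unused channels. Its cost is $\eta$ times the sum of the row norms of the $l$-th matrix in Appendix B.1. That sum is at most $P_0$, so the cost is at most $1$.
2. Each of the next $m$ blocks doubles the nonnegative channel that holds $\eta^4z^4$, at cost $1$.
3. That channel now holds $z^4$ multiplied by $2^m\eta^4\ge P_0$. One more block computes $z^5$ and adds $f(y)-x_1$ to the first $d$ channels, at cost at most $2N^2/P_0\le1$.

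Set any remaining blocks to zero, and take $V=-I$ and $c=x_1$. This network is feasible and costs at most $m+5$. By Theorem 3, every low-cost residual denoiser satisfies

$$
F_\gamma(f_\theta)\le e^{11(m+6)/\gamma}=P_0^{O(1/\gamma)}.\qquad∎
$$

### B.3 Proof of Proposition 1

By Gershgorin's theorem, the Gram matrix of $x_2,\dots,x_N$ has its eigenvalues in $[1-\rho,1+\rho]$. The training points therefore form a simplex, all of whose angles at $x_1$ are obtuse.

**Part 1.** For such a simplex, Proposition 2 of Zeno et al. (2023) states that the unique shallow min-cost denoiser is

$$
f(y)=\sum_{n\ge2}x_n\,\phi(x_n^\top y),\qquad\phi(a)=\frac{[a-\rho]_+-[a-1+\rho]_+}{1-2\rho}.
$$

Let $x=\sum_{m\in S}x_m$ with $S\subseteq\{2,\dots,N\}$. Then $x_n^\top x>1-\rho$ for $n\in S$, and $x_n^\top x\le0$ for $n\notin S$. Hence $f\equiv x$ near $x$. The sums are distinct by linear independence.

**Part 2.** Assign distinct labels $c(n)\in\{0,1\}^q$ to the training points, with $c(1)=0$. By the bound on the Gram matrix, there are vectors $w_1,\dots,w_q$ with $w_i^\top x_n=c_i(n)$ and $\|w_i\|^2\le2N$. Since $\|w_i\|\rho\le\frac14$, every $y\in\mathcal Y_n$ satisfies

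$$
c_i(n)=2\big[w_i^\top y-\tfrac14\big]_+-2\big[w_i^\top y-\tfrac34\big]_+ .
$$

These $2q$ units form the first hidden layer, whose squared norm is at most $4qN$. Follow it by $L-3$ identity layers, each of squared norm $2q$.

To decode, extend the map $c(n)\mapsto x_n$ by zero to all of $\{0,1\}^q$, and write its Fourier expansion as

$$
\sum_{S\subseteq[q]}a_S(-1)^{m_S},\qquad m_S=\sum_{i\in S}c_i .
$$

Parseval's identity gives $\sum_S\|a_S\|^2\le1$. For integers $0\le m\le q$,

$$
(-1)^m=1-2[m]_++4\sum_{j=1}^{q-1}(-1)^{j+1}[m-j]_+ .
$$

The last hidden layer consists of the units $[m_S-j]_+$ with $S\subseteq[q]$ and $0\le j<q$. There are at most $2Nq$ of them, each with incoming weights of squared norm at most $8q$. The output matrix has squared norm at most $16q$. The network is feasible, and

$$
P^2\le4qN\cdot(2q)^{L-3}\cdot16Nq^2\cdot16q=128\,qN^2(2q)^L .
$$

Thus $C_L^*\le6Lq(qN^2)^{1/L}$. Part 1 of Theorem 2 gives $\ln F_\gamma\le2\gamma^{-2/L}(C_L^*+1)$, which implies the claim. ∎

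### B.4 Proof of Theorem 5

For a random vector $U$ with finite second moment, let

$$
\mathcal I(U)=I(U;U+Z)=H(U+Z)-H(Z),
$$

where $Z$ is an independent standard Gaussian vector and $H$ is differential entropy. We use four facts.

1. $\mathcal I(U)\le\frac12\mathbb E\|U-\mathbb EU\|^2$ and $\mathcal I((U,U'))\le\mathcal I(U)+\mathcal I(U')$. These follow from the Gaussian maximum entropy bound and the subadditivity of entropy.
2. $\mathcal I(T(U))\le\mathcal I(U)$ for every $1$-Lipschitz map $T$. This is Theorem 1.7 of Aishwarya and Li (2024), after padding with zeros if the dimensions differ.
3. If $1\le a\le\sqrt2$ and $\|W\|_F\le a$, then $\mathcal I(WU)\le\mathcal I(U)+\ln a$.
4. $\mathbb E\|U-\mathbb E[U\mid U+Z]\|^2\le2\,\mathcal I(U)$.

To prove fact 3, note that $\sigma_1(W)\le a$ and $\sigma_2(W)\le1$. So $W$ is an orthogonal map, followed by $S=\operatorname{diag}(a,1,\dots,1)$, followed by a contraction. By fact 2 it suffices to treat $S$. Since adding independent noise does not decrease entropy,

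$$
H(SU+Z)=\ln a+H(U+S^{-1}Z)\le\ln a+H(U+Z).
$$

Fact 4 follows from the identity $\mathcal I(U)=\frac12\int_0^1\mathrm{mmse}(s)\,ds$ of Guo et al. (2005). Here $\mathrm{mmse}(s)$ is the minimal mean square error in estimating $U$ from $\sqrt s\,U+Z$, which is nonincreasing in $s$.

Write $f_\theta=f_1+f_2$ with $f_2(y)=Vy$. If $f_\theta$ is constant on a ball, its Jacobian vanishes there. Hence $V=-W_LD_{L-1}\cdots D_1W_1$ for some activation pattern. In either case allowed by the theorem, each $f_i$ is constant or is a composition of $W_1,\dots,W_L$ with translations and positively homogeneous $1$-Lipschitz maps.

Put $\eta=\varepsilon\sqrt v$ and $U_i=\sqrt2f_i(Y)/\eta$. If $f_i$ is not constant, then $U_i$ is computed from $Y/\sqrt v$ by such a composition. By Lemma 1, its product of norms is

$$
\sqrt2\,P(\theta)/\varepsilon\le\sqrt2\,eP_0/\varepsilon\le t.
$$

Rescale so that every layer has Frobenius norm at most $t^{1/L}\le\sqrt2$. Facts 1–3 then give $\mathcal I(U_i)\le\frac12+\ln t$. This bound is trivial if $f_i$ is constant.

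The vector $U=f_\theta(Y)/\eta=(U_1+U_2)/\sqrt2$ is a $1$-Lipschitz image of $(U_1,U_2)$. Hence $\mathcal I(U)\le r$.

Let $\hat X=\eta\,\mathbb E[U\mid U+Z]$. Data processing gives $I(X;\hat X)\le r$, so $\mathbb E\|X-\hat X\|^2\ge\mathcal D_X(r)$. Fact 4 gives $\mathbb E\|f_\theta(Y)-\hat X\|^2\le2r\eta^2$. The triangle inequality in $L^2$ completes the proof. ∎

**The example in Section 4.3.** A uniformly random subset sum $X$ has total variance $(N-1)/4$. By Hoeffding's lemma, it is sub-Gaussian in every direction with variance proxy $(1+\rho)/4\le\frac12$. The Donsker–Varadhan inequality then gives

$$
\mathbb E\big\|\mathbb E[X\mid\hat X]-\mathbb EX\big\|^2\le I(X;\hat X).
$$

Hence $\mathcal D_X(r)\ge(N-1)/4-r$. Applying Theorem 5 with $Y=X$, $\beta=\frac13$ and $\varepsilon=1/N$ gives the stated error.
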